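# Global Uniqueness of Labeling Bias Estimation for Instance-Dependent Positive and Unlabeled Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Labeling Bias Estimation (LBE) learns from Positive and Unlabeled (PU) data by maximizing a non-concave likelihood in a classifier and a labeling probability. The uniqueness theorem of Gong et al. for its logistic version is local, treats the two parameter blocks separately, and assumes two inequalities on the fitted probabilities. We remove both inequalities and prove global uniqueness in finite samples. For almost every feature matrix, the local maximizers are finite in number, have negative definite Hessians, and have different likelihood values, apart from the unavoidable exchange of the two factors. Nine unlabeled examples suffice in every dimension, or thirteen with an intercept. The labels are arbitrary and weight decay is optional. A single continuous feature is enough when the remaining features satisfy a spanning condition. We also prove uniqueness of the fitted observation probability for deep networks with analytic activations. Examples show that "almost every" cannot be dropped and that exponentially many local maximizers can occur.

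**Index Terms**—Instance-Dependent PU Learning, Maximum Likelihood Estimation, Global Uniqueness, Strict Saddle Property, O-Minimality.

## 1 Introduction

PU learning trains a binary classifier when only some positive examples are labeled. Let $x\in\mathbb R^d$ be the feature vector, $y\in\{0,1\}$ the hidden class, and $s\in\{0,1\}$ the indicator of being labeled. The training set has $n$ examples, with $k$ in the positive set $S_P$ and $n-k$ in the unlabeled set $S_U$. Classical methods take the labeling probability to be constant [2]. In the instance-dependent setting [1], [3], it is an unknown function $\eta(x)=P(s=1|y=1,x)$. Writing $h(x)=P(y=1|x)$, the observations are governed by

$$\bar h(x)=P(s=1|x)=h(x)\eta(x).$$

Gong et al. [1] fit both factors by maximum likelihood, using logistic functions (LBE-LF) or multi-layer perceptrons (LBE-MLP). Their Theorem 3 assumes that

$$\bar h(x)>2h(x)-1\quad\text{and}\quad \eta(x)<1/2\qquad\text{on }S_U. \tag{1}$$

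It shows that the LBE-LF likelihood is then concave in each parameter block separately, and infers local uniqueness. They leave open whether the solution is determined without these conditions, and their argument does not cover LBE-MLP.

Condition (1) is restrictive. Its first inequality is equivalent to $P(y=1|s=0,x)<1/2$, so it fails once the model regards one unlabeled example as probably positive. Moreover, separate concavity does not exclude a curve of maximizers along which both blocks move (Section 6).

This paper replaces (1) by a condition on the data and strengthens the conclusion in three ways.

1. **Global uniqueness.** With probability one for continuous features, LBE-LF has at most one global maximizer up to exchanging $h$ and $\eta$. No two inequivalent local maximizers even share a likelihood value.
2. **Joint local uniqueness.** Every local maximizer has a negative definite Hessian in all parameters. Every other critical point has a direction of positive curvature.
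3. **Deep models.** For LBE-MLP with analytic activations, the fitted function $\bar h$ is unique unless all optimal fits are constant. With weight decay, the sample size needed is bounded independently of $d$.

The generalization bounds of [1] are not revisited here.

## 2 Related Work

The product of two logistic functions was also proposed for PU data by Shajarisales et al. [4]. Furmańczyk et al. [5] proved identifiability up to exchange and the existence of a consistent sequence of local maximizers. Rejchel et al. [6] bounded the excess risk of constrained empirical optimizers, noting that these need not be unique. The closest recent work is by Tomo et al. [7], who study the same likelihood as zero-inflated logistic regression. They treat existence of the estimate and identifiability, and point out that their population results do not give uniqueness in finite samples. Theorem 3 below supplies that statement. Uniqueness arguments based on log-concavity, such as [8], do not apply to this likelihood.

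Our proof builds on two general ideas. The first is that a tie between optimizers can persist under perturbation of the data only if their derivatives with respect to the data agree. Cox [9] turned this into a criterion for almost sure uniqueness, and [10] develops related generic results for linearly perturbed problems. For a given model, one must still show that these derivatives separate the optimizers. The second idea is Sontag's dimension count [11], by which $2N+1$ generic experiments distinguish the members of an $N$-parameter analytic family. For LBE-LF, that count asks for more than $4d$ examples.

The new step is to insert the likelihood equations into the count, which removes the number of continuous features from the required sample size (Lemma 2). Further arguments handle the points where the two factors have equal slopes, at which first-order information degenerates.

## 3 The Model

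### 3.1 Likelihood

Let $\sigma(u)=1/(1+e^{-u})$ and $\theta=(\theta_1,\theta_2)$. LBE-LF sets

$$u=\theta_1^\top x,\qquad v=\theta_2^\top x,\qquad h=\sigma(u),\qquad \eta=\sigma(v).$$

Put $\ell_1=\log\bar h$ and $\ell_0=\log(1-\bar h)$. A subscript $i$ on $u$, $v$ or $\bar h$ denotes evaluation at $x_i$. For a fixed weight decay $\lambda\ge0$, the objective is

$$\mathcal L(\theta)=\sum_{i=1}^n\ell_{s_i}(u_i,v_i)-\frac\lambda2\|\theta\|^2. \tag{2}$$

The case $\lambda=0$ is the log-likelihood of [1]. The exchange $\theta^\dagger=(\theta_2,\theta_1)$ preserves $\mathcal L$, so uniqueness can hold only up to exchange. We call $\theta$ a *second-order point* if $\nabla\mathcal L(\theta)=0$ and $\nabla^2\mathcal L(\theta)\preceq0$. Every local maximizer is such a point.

### 3.2 Data

Split $x_i=(a_i,\xi_i)\in\mathbb R^q\times\mathbb R^p$, where $q\ge0$, $p\ge1$ and $d=q+p$. The labels and the $a_i$ are fixed. The $a_i$ may contain an intercept or discrete attributes. The continuous features $\xi_i$ are the rows of $\Xi\in\mathbb R^{n\times p}$.

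**Assumption A.** *We have $n-k>4q+8$, and the vectors $a_i$, $i\in S_U$, still span $\mathbb R^q$ after any $4q+8$ of them are deleted.*

For $q=0$, this says $n-k\ge9$. If $a_i=1$ is an intercept, it says $n-k\ge13$. It involves neither $p$ nor the fitted parameters.

## 4 Model Interpretation

Split the parameters accordingly as $\theta_1=(\alpha_1,w_1)$ and $\theta_2=(\alpha_2,w_2)$, and let $W=(w_1,w_2)\in\mathbb R^{p\times2}$. Define the residual matrix $R\in\mathbb R^{n\times2}$ by its rows

$$\nabla\ell_{s_i}(u_i,v_i)=\varepsilon_i\big(\sigma(-u_i),\sigma(-v_i)\big),\qquad \varepsilon_i=\frac{s_i-\bar h_i}{1-\bar h_i}. \tag{3}$$

Here $\varepsilon_i=1$ on $S_P$ and $\varepsilon_i<0$ on $S_U$. Thus the two entries of each row are nonzero and have the same sign. Three observations guide the analysis.

1) *Unlabeled terms are nowhere jointly concave.* Let $\tau=\sigma(-v_i)/\sigma(-u_i)$. In the direction $(\tau,-1)$ of the $(u,v)$-plane, the first derivative of $\log\bar h$ vanishes. The second derivative of $\ell_{s_i}$ in that direction is therefore

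$$-\varepsilon_i\big(\tau^2\sigma'(u_i)+\sigma'(v_i)\big), \tag{4}$$

which is positive on $S_U$.

2) *A critical point constrains the features.* The equation $\nabla_W\mathcal L=0$ reads

$$\Xi^\top R=\lambda W. \tag{5}$$

3) *The sensitivity to the features has low rank.* We have

$$\nabla_\Xi\mathcal L=RW^\top. \tag{6}$$

We will use (6) to show that two persistently tied solutions depend on the same one or two feature directions. Equation (5) then compensates for the freedom in choosing those directions.

## 5 Theoretical Analyses

### 5.1 Uniqueness for LBE-LF

A set or map is *definable* if it is described by a first-order formula using real constants, arithmetic, inequalities and $\exp$. In particular, $\mathcal L$, its derivatives and its set of second-order points are definable. We need the following existing results.

**Proposition 1.** *(O-minimality, [12], [13])*

*(a) A definable subset of $\mathbb R^N$ with empty interior has dimension less than $N$, and its closure has measure zero. A discrete definable set is finite.*

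*(b) Definable maps do not increase dimension. If all fibers of a definable map $E\to E'$ have dimension at most $f$, then $\dim E\le\dim E'+f$.*

*(c) If a definable set $E\subset\mathbb R^N\times\mathbb R^M$ has a projection to $\mathbb R^N$ with nonempty interior, then $E$ contains the graph of a $C^1$ map on a nonempty open set.*

A statement holds for *generic* $\Xi$ if it holds outside a definable set of dimension less than $np$. It then holds with probability one whenever $\Xi$ has a density given the labels and the $a_i$. Finitely many generic statements hold simultaneously for generic $\Xi$.

Let $\mathcal V_\rho$ be the set of $p\times\rho$ matrices of rank $\rho$ in reduced column echelon form. It contains one basis of each $\rho$-dimensional subspace and has dimension $\rho(p-\rho)$. We write $\operatorname{col}$ for column space.

**Lemma 2.** *(Few accidental zeros) Fix $1\le\rho\le p$ and $0\le j\le\rho$. Let $\mathsf R:\mathbb R^{n\times\rho}\times\mathbb R^c\to\mathbb R^{n\times r}$ be definable. Let $g_1,\dots,g_n$ be definable vector-valued functions on $\mathbb R^\rho\times\mathbb R^c$, analytic in the first argument. Given $(V,\omega)\in\mathcal V_\rho\times\mathbb R^c$, call $i$ accidental if $g_i(V^\top\xi_i,\omega)=0$ but $g_i(\cdot,\omega)\not\equiv0$.*

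*For generic $\Xi$, every pair $(V,\omega)$ satisfying*

$$\operatorname{rank}\mathsf R(\Xi V,\omega)\ge j,\qquad \operatorname{col}\big(\Xi^\top\mathsf R(\Xi V,\omega)\big)\subset\operatorname{col}V \tag{7}$$

*has at most $c+(p-\rho)(\rho-j)$ accidental indices.*

*Proof.* Let $T=c+(p-\rho)(\rho-j)+1$. Consider the definable set of triples $(\Xi,V,\omega)$ satisfying (7) with at least $T$ accidental indices, and put $Z=\Xi V$.

For fixed $\omega$, each accidental row of $Z$ lies in the zero set of a nonzero analytic function, which has dimension at most $\rho-1$. The possible pairs $(Z,\omega)$ therefore have dimension at most $c+n\rho-T$.

Now fix $(Z,\omega,V)$, and let the columns of $V_\perp$ be a basis of $(\operatorname{col}V)^\perp$. Then $\Xi$ is determined by $\Xi V_\perp$. By (7), each of the $p-\rho$ columns of $\Xi V_\perp$ lies in $\ker\mathsf R(Z,\omega)^\top$, whose dimension is at most $n-j$. So the triples have dimension at most

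$$(c+n\rho-T)+\rho(p-\rho)+(n-j)(p-\rho)=np-1.$$

Projecting to $\Xi$ proves the lemma. □

We apply the lemma with $\mathsf R$ equal to the residual matrix of a critical point and with $\operatorname{col}W\subset\operatorname{col}V$. The inclusion in (7) then follows from (5). A coefficient vector whose continuous part lies in $\operatorname{col}V$ is described by $q+\rho$ numbers, and $\omega$ lists these numbers for the vectors involved. When $j=\rho$, the bound does not depend on $p$.

**Theorem 3.** *(Global uniqueness for LBE-LF) Fix $\lambda\ge0$, and fix any labels and vectors $a_i$ satisfying Assumption A. For generic $\Xi$:*

*(a) The second-order points of $\mathcal L$ are finite in number, and each has a negative definite Hessian.*

*(b) If $\theta$ and $\theta'$ are second-order points with $\mathcal L(\theta)=\mathcal L(\theta')$, then $\theta'\in\{\theta,\theta^\dagger\}$.*

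*In particular, $\mathcal L$ has at most one global maximizer up to exchange.*

The proof is in Sections 8.1–8.4. The model need not be correctly specified.

### 5.2 Existence and Convergence

For $\lambda=0$, the supremum need not be attained, as linearly separable data show; see [7] for a study of existence. The next result gives two settings with exactly one solution.

**Theorem 4.** *(Existence and uniqueness)*

*(a) If $\lambda>0$ and Assumption A holds, then for generic $\Xi$ there is exactly one global maximizer up to exchange.*

*(b) Let $\lambda=0$, and let $x=\xi$ or $x=(1,\xi)$, where $\xi$ has a density. Suppose the data are i.i.d. from LBE-LF with parameter $\theta^*$ and $W^*\ne0$. Almost surely, for all large $n$ there is exactly one global maximizer up to exchange, and it converges to $\theta^*$ up to exchange.*

Part (a) follows from Theorem 3 because $\mathcal L\le-\lambda\|\theta\|^2/2$. Part (b) is proved in Section 8.5.

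Taking one gradient step in each M-step of the EM algorithm gives the iteration $\theta\leftarrow\theta+\gamma\nabla\mathcal L(\theta)$. Each $\ell_s$ is a difference of log-sum-exp functions, so $\Lambda=\sup_\theta\|\nabla^2\mathcal L\|$ is finite.

**Corollary 5.** *(Linear convergence) Let $\lambda>0$, let Assumption A hold, and let $\Xi$ be generic. For $0<\gamma<1/\Lambda$ and almost every initial point, this iteration converges to a strict local maximizer at an asymptotically linear rate.*

*Proof.* Each step increases $\mathcal L$ by at least $\gamma\|\nabla\mathcal L\|^2/2$, so the iterates are bounded. For an analytic objective, bounded gradient iterates with this sufficient increase converge to a single critical point [14]. For $\gamma<1/\Lambda$, the initial points leading to a critical point with a positive Hessian eigenvalue form a null set [15]. From any other initial point, the limit has Hessian $H\prec0$ by Theorem 3(a). The eigenvalues of $I+\gamma H$ lie in $(0,1)$, so the iteration is a contraction near the limit. □

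### 5.3 Uniqueness for LBE-MLP

Let $h$ and $\eta$ be networks of any depth, with biases and logistic outputs. Assume their activations are analytic and definable. This includes tanh, which is used in the experiments of [1], as well as sigmoid and softplus. Let all features be continuous, so that $p=d$.

Collect the first-layer weights of both networks in $W\in\mathbb R^{d\times r}$, and let $N_0$ be the number of other parameters. The objective is again (2), with $u$ and $v$ the network logits. Define

$$N=\begin{cases}N_0+r\min(r,d),&\lambda>0,\\ N_0+rd,&\lambda=0.\end{cases}$$

**Theorem 6.** *(Uniqueness for LBE-MLP) Suppose $\min(k,n-k)>2N$. For generic $\Xi$, two critical points with the same objective value either define the same function $\bar h$ on $\mathbb R^d$, or both define constant functions. Consequently, the critical points define only finitely many nonconstant functions $\bar h$. If one global maximizer defines a nonconstant $\bar h$, all global maximizers define that function.*

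*Proof.* Let row $i$ of $R$ be the gradient of the $i$th likelihood term with respect to the first-layer pre-activations. Equations (5) and (6) remain valid.

Suppose the first assertion fails. Proposition 1(c) gives two $C^1$ families $\theta(\Xi)$ and $\theta'(\Xi)$ of critical points that violate it on an open set. Differentiating their equal objective values and using stationarity gives

$$RW^\top=R'W'^\top. \tag{8}$$

If $\lambda>0$, multiply (8) by $\Xi^\top$ and use (5) to obtain $WW^\top=W'W'^\top$. Thus $W$ and $W'$ have a common column space, of dimension $\rho\le\min(r,d)$. We have $\rho\ge1$, since otherwise both functions are constant, and $\operatorname{rank}R\ge\rho$ by (5). Take $V$ to span this space, and take $j=\rho$. If $\lambda=0$, take $V=I$, $\rho=d$ and $j=0$.

In either case, the two models are described as functions of $z=V^\top x$ by at most $2N$ numbers. Let $g_i$ be the $z$-gradient of the difference between their $i$th likelihood terms. By (8), it vanishes at $V^\top\xi_i$. At a generic $\Xi$, Lemma 2 leaves a non-accidental index in each of $S_P$ and $S_U$. Hence, identically on $\mathbb R^d$,

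$$\bar h'=\kappa_1\bar h,\qquad 1-\bar h'=\kappa_0(1-\bar h)$$

for constants $\kappa_0,\kappa_1$. Adding gives $(\kappa_1-\kappa_0)\bar h=1-\kappa_0$. Either both functions are constant or $\kappa_0=\kappa_1=1$, a contradiction.

Finally, the critical values form a definable set of measure zero by Sard's theorem, and so form a finite set. □

Theorem 6 concerns the product $\bar h$. It makes no claim about the factorization of $\bar h$ into two networks.

## 6 Examples

The following constructions show the limits of any uniqueness theorem for LBE-LF.

**Proposition 7.** *Let $q=0$ and $\lambda=0$.*

*(a) There are arbitrarily large samples with a curve of global maximizers, all satisfying (1).*

*(b) For every $d$, there is a nonempty open set of samples of size $100d$ with at least $2^d$ strict local maximizers, all satisfying (1).*

*Proof.* Condition (1) holds whenever $h,\eta<1/2$ on the sample.

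(a) Take $d=1$, all $x_i=1$, and $0<k<n/4$. The global maximizers form the curve $\sigma(\theta_1)\sigma(\theta_2)=k/n$. Both factors are below $1/2$ on an arc of this curve.

(b) For each standard basis vector $\mathbf e_j$, take 15 copies of $\mathbf e_j$ and 85 copies of $2\mathbf e_j$. Label one example in each group. The likelihood is a sum of $d$ functions of separate pairs $(\theta_{1j},\theta_{2j})$.

The pair $(-\log2,-\log4)$ gives $\bar h(\mathbf e_j)=1/15$ and $\bar h(2\mathbf e_j)=1/85$, which are the observed frequencies. As a function of these two log-probabilities, the $j$th summand has zero gradient and a negative definite Hessian there. The Jacobian of the log-probabilities is

$$\begin{pmatrix}2/3&4/5\\8/5&32/17\end{pmatrix},$$

which is nonsingular. So the pair is a nondegenerate maximizer.

Exchanging the pairs independently gives $2^d$ nondegenerate maximizers, with $h,\eta\le1/3$ on the sample. By the implicit function theorem, they persist as strict local maximizers satisfying (1) for all nearby features. □

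Part (a) shows that an exceptional set is necessary, even under (1). Part (b) shows that uniqueness of the global maximizer cannot be strengthened to uniqueness of the local maximizer.

## 7 Conclusion

The LBE likelihood has three properties for generic data, under the stated sample conditions.

- **Uniqueness.** The LBE-LF estimate is globally unique up to exchange whenever it exists, with no restriction on the fitted probabilities.
- **Nondegeneracy.** Its local maximizers have negative definite Hessians, and its other critical points have a direction of positive curvature.
- **Extension to depth.** A nonconstant optimal $\bar h$ is also unique for analytic networks of any depth.

These results do not give an efficient algorithm for finding the global maximizer. We have not optimized the constant $4q+8$, and uniqueness for networks with more effective parameters than examples remains open.

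## 8 Appendix

### 8.1 Preliminary Lemmas

The $i$th *slice* is $\{a_i\}\times\mathbb R^p$. On it, $u$ and $v$ are affine functions of $\xi$. Call $I\subset S_U$ *large* if it omits at most $4q+8$ members of $S_U$. By Assumption A, a linear function of $x$ that vanishes on all slices of a large set is zero. We also use the standard fact that the functions $e^{w^\top\xi}$, for distinct $w$, are linearly independent over the polynomials.

The first lemma is the identifiability result of [5], in the form we need.

**Lemma 8.** *If $u,v$ are affine on $\mathbb R^p$ and not both constant, then $\sigma(u)\sigma(v)$ determines the unordered pair $\{u,v\}$ among all pairs of affine functions.*

*Proof.* The function $1/\bar h-1=e^{-u}+e^{-v}+e^{-u-v}$ determines the set of slopes $\{w_1,w_2,w_1+w_2\}$ and the coefficient of each exponential. This set has at least two elements.

If it has three, then $w_1+w_2$ is half their sum, and the other two terms are $e^{-u}$ and $e^{-v}$. If it is $\{0,w\}$, then exactly one factor is constant. The constant term determines that factor, and the product determines the other. In the remaining case it is $\{w,2w\}$, with $w_1=w_2=w$. Then both the sum and the product of $e^{-u}$ and $e^{-v}$ are determined. □

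A *branch* is a $C^1$ family $\theta(\Xi)$ of second-order points on a nonempty open set. By Proposition 1(c), to show that a definable property generically fails at all second-order points, it suffices to exclude a branch having that property. We always evaluate a branch at a $\Xi$ where the finitely many generic statements being used hold.

Let $H=\nabla_\theta^2\mathcal L$. Let $C$ be the partial Jacobian of $\nabla_\theta\mathcal L$ with respect to $\Xi$, and let $D$ be the Jacobian of the branch. Differentiating stationarity gives

$$HD+C=0. \tag{9}$$

A dot denotes differentiation in a parameter direction $\dot\theta$. By (6),

$$\dot\theta^\top C=0\quad\Longleftrightarrow\quad R\dot W^\top+\dot RW^\top=0. \tag{10}$$

**Lemma 9.** *For generic $\Xi$, the following holds. Let $\theta$ be critical with $1\le\operatorname{rank}W\le\operatorname{rank}R$. If $\dot\theta^\top C=0$ and $\operatorname{col}\dot W\subset\operatorname{col}W$, then on every slice of some large set,*

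$$(1+e^v)\dot u+(1+e^u)\dot v\equiv0. \tag{11}$$

*Proof.* Apply Lemma 2 with $\operatorname{col}V=\operatorname{col}W$, $j=\rho$, and $\omega$ describing $(\theta,\dot\theta)$. Thus $c=4(q+\rho)\le4q+8$. Let $g_i$ be the gradient of $\dot\ell_{s_i}$ on the $i$th slice, in the variable $V^\top\xi$. The condition $\dot\theta^\top C=0$ says that $g_i$ vanishes at the $i$th data point.

Therefore

$$\dot\ell_0=-\frac{\bar h}{1-\bar h}\big(\sigma(-u)\dot u+\sigma(-v)\dot v\big)$$

is constant on each slice of a large set. Since $W\ne0$, there is a ray along which $u$ or $v$ tends to $-\infty$. Along it, $\bar h$ decays exponentially and the bracket grows at most linearly. The constant is therefore zero, which gives (11). □

### 8.2 Structure of Second-Order Points

**Lemma 10.** *For generic $\Xi$, every second-order point has $W\ne0$ and is of one of two types:*

- *diagonal: $\theta_1=\theta_2$;*
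- *regular: $w_1\ne w_2$ and $\operatorname{rank}R=2$.*

*Moreover, if $\lambda=0$ and a second-order point has $\operatorname{rank}R=1$, then $p\le k$.*

*Proof.* **Step 1: $W\ne0$.** Suppose a branch has $W=0$. The rows of $D$ indexed by $W$ vanish, and so do the rows of $C$ indexed by $\alpha_1,\alpha_2$. By (9), $D^\top HD=-D^\top C=0$. Since $H\preceq0$, this implies $HD=0$, and hence $C=0$.

However, at a fixed parameter with $W=0$, the matrix $R$ is nonzero and does not depend on $\Xi$. So $\nabla_W\mathcal L=\Xi^\top R$ has a nonzero derivative in $\Xi$, a contradiction.

**Step 2: the last assertion.** By (3), $\operatorname{rank}R=1$ means that, for some $\tau>0$,

$$\sigma(-v_i)=\tau\sigma(-u_i)\qquad\text{for all }i. \tag{12}$$

Suppose $\lambda=0$ and $k<p$. For generic $\Xi$, there is $b\in\mathbb R^p$ orthogonal to all labeled $\xi_i$ but not to all unlabeled ones. Take $\dot\theta_1=(0,\tau b)$ and $\dot\theta_2=(0,-b)$. By (4),

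$$\dot\theta^\top H\dot\theta=-\sum_{i\in S_U}\varepsilon_i\big(\tau^2\sigma'(u_i)+\sigma'(v_i)\big)(b^\top\xi_i)^2>0,$$

which contradicts $H\preceq0$.

**Step 3: $\operatorname{rank}R=1$ implies $\theta_1=\theta_2$.** Apply Lemma 2 with $\operatorname{col}V=\operatorname{col}W$, $j=1$, $c=2(q+\rho)+1$, and $g_i=\sigma(-v)-\tau\sigma(-u)$. Every $g_i$ vanishes at its data point by (12).

If $g_i\equiv0$, then $1+e^u\equiv\tau(1+e^v)$ on that slice. Since $W\ne0$, both sides are nonconstant. Taking infima gives $\tau=1$, and so $u\equiv v$.

If $\rho=2$, then $w_1\ne w_2$, so all $n$ indices are accidental and $n\le2q+3+p$. Also, (5) forces $\lambda=0$, so $p\le k$ by Step 2. This contradicts Assumption A. Hence $\rho=1$, and at most $2q+3$ indices are accidental. Then $u\equiv v$ on a large set of slices, giving $\theta_1=\theta_2$.

**Step 4: $w_1=w_2$ implies $\alpha_1=\alpha_2$.** Otherwise there is a branch with $w_1=w_2=w\ne0$ and $\alpha_1\ne\alpha_2$. Put $\delta_i=(\alpha_1-\alpha_2)^\top a_i$. There are finitely many possible sets $J=\{i:\delta_i=0\}$, so we may take $J$ constant on the branch. The branch then lies in the linear space

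$$\Sigma=\{\dot\theta:\ \dot w_1=\dot w_2,\ \ (\dot\alpha_1-\dot\alpha_2)^\top a_i=0\text{ for }i\in J\}.$$

By (9), $\operatorname{rank}C\le\dim\Sigma$. Adjoin to $\Sigma$ the direction $((0,w),(0,-w))$. The resulting space has dimension $\dim\Sigma+1$, so it contains some $\dot\theta\ne0$ with $\dot\theta^\top C=0$.

Write $\dot w_1=b+\beta w$ and $\dot w_2=b-\beta w$. Row $i$ of (10) gives $(R_{i1}+R_{i2})b\in\mathbb Rw$, so $b\in\mathbb Rw$. Lemma 9 applies. On the slices of a large set $I$,

$$(\dot u+\dot v)+e^v(\dot u+e^{\delta_i}\dot v)\equiv0.$$

Both brackets vanish identically. For $i\in I\setminus J$, this gives $\dot u\equiv\dot v\equiv0$. Such an index exists because the $a_i$, $i\in I$, span $\mathbb R^q$. Hence $\dot W=0$.

For $i\in I\cap J$, the definition of $\Sigma$ now gives $\dot u\equiv\dot v$, while $\dot u+\dot v\equiv0$. Thus $\dot u$ and $\dot v$ vanish on all slices of $I$. This forces $\dot\theta=0$, a contradiction. □

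### 8.3 Proof of Theorem 3(a)

We exclude branches with singular $H$. By (9), $H\dot\theta=0$ implies $\dot\theta^\top C=0$.

**Regular points.** Let $H\dot\theta=0$. Since $\operatorname{rank}R=2$, equation (10) gives $\operatorname{col}\dot W\subset\operatorname{col}W$, so (11) holds on a large set of slices. By symmetry, assume $w_1\ne0$. The slope $w_1$ differs from both $0$ and $w_2$. The coefficient $\dot v$ of $e^u$ in (11) therefore vanishes, and then so does $\dot u$. Hence $\dot\theta=0$.

**Diagonal points.** Use coordinates $\theta=(\mu+\nu,\mu-\nu)$, with $m=\mu^\top x$ and $t=\nu^\top x$. Let $w\ne0$ be the continuous part of $\mu$. We have $\ell_s=f_s(\zeta)$, where

$$\zeta=1+2e^{-m}\cosh t+e^{-2m},\qquad f_1(\zeta)=-\log\zeta,\qquad f_0(\zeta)=\log(1-1/\zeta).$$

The objective is even in $\nu$, so its Hessian at $\nu=0$ is block diagonal, with blocks $H_\mu$ and $H_\nu$. Put $\psi_s(m)=2e^{-m}f_s'((1+e^{-m})^2)$, which never vanishes. At $\nu=0$,

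$$\nabla_\mu\mathcal L=-\sum_i\psi_{s_i}(m_i)(1+e^{-m_i})x_i-2\lambda\mu,\qquad H_\nu=\sum_i\psi_{s_i}(m_i)x_ix_i^\top-2\lambda I. \tag{13}$$

If $H_\mu\dot\mu=0$, apply (10) to $\dot\theta=(\dot\mu,\dot\mu)$. It shows that the continuous part of $\dot\mu$ lies in $\mathbb Rw$. Then (11) gives $\dot\mu=0$. So $H_\mu$ is generically invertible.

Suppose $H_\nu$ is singular along a branch. From now on, let $\nu=\nu(\Xi)$ denote a $C^1$ choice of unit vector in its kernel, and keep the notation $t=\nu^\top x$. The function $K(\mu,\nu,\Xi)=\nu^\top H_\nu\nu$ and its gradient in $\nu$ vanish along the branch.

The Jacobian of $\mu(\Xi)$ is $-H_\mu^{-1}\partial_\Xi\nabla_\mu\mathcal L$. Set $\dot\mu=-H_\mu^{-1}\nabla_\mu K$. Differentiating $K=0$ gives

$$\partial_\Xi\big(K+\dot\mu^\top\nabla_\mu\mathcal L\big)=0,$$

where $\mu,\nu,\dot\mu$ are held fixed in the partial derivative. By (13), with $\dot m=\dot\mu^\top x$, the function

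$$\Gamma_i(\xi)=\psi_{s_i}(m)\big[t^2-(1+e^{-m})\dot m\big]$$

on the $i$th slice has zero gradient at $\xi_i$. Let $b$ and $\dot w$ be the continuous parts of $\nu$ and $\dot\mu$. Reducing this gradient modulo $w$ gives

$$2t_i\,b-(1+e^{-m_i})\dot w\in\mathbb Rw\qquad\text{for all }i. \tag{14}$$

*Case 1: $b\in\mathbb Rw$.* Then $\dot w\in\mathbb Rw$ as well. Apply Lemma 2 to the derivatives of the $\Gamma_i$, with $\rho=j=1$ and $c=3q+3$. It shows that $\Gamma_i$ is constant for all $i$ in a large set. Since $\psi_0(m)=O(e^{3m})$ as $m\to-\infty$, these constants are zero. Thus $t^2\equiv(1+e^{-m})\dot m$ on those slices. This forces $\dot m\equiv0$ and $t\equiv0$, contradicting $\|\nu\|=1$.

*Case 2: $b\notin\mathbb Rw$.* Apply to (14) a linear functional that vanishes on $w$ but not on $b$. For some $\tau\in\mathbb R$, we obtain

$$t_i=\tau(1+e^{-m_i})\qquad\text{for all }i.$$

Substituting into $H_\nu\nu=0$ and using $\nabla_\mu\mathcal L=0$ in (13) gives $\lambda(\nu+\tau\mu)=0$. Since $b\notin\mathbb Rw$, we must have $\lambda=0$. A diagonal point has $\operatorname{rank}R=1$, so $p\le k$ by Lemma 10.

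Apply Lemma 2 with $\operatorname{col}V=\operatorname{span}(w,b)$, $\rho=2$, $j=1$, $c=2q+5$, and $g_i=t-\tau(1+e^{-m})$. No $g_i$ vanishes identically, because $t$ can vary while $m$ stays fixed. All indices are therefore accidental, and

$$n\le2q+3+p\le2q+3+k.$$

This contradicts Assumption A.

Thus every second-order point has $H\prec0$ and is an isolated critical point. The set of second-order points is definable and discrete, hence finite. □

### 8.4 Proof of Theorem 3(b)

Suppose the assertion fails. Proposition 1(c) gives branches $\theta$ and $\theta'$ on a common open set, with equal objective values and $\theta'\notin\{\theta,\theta^\dagger\}$. Differentiating the values gives $RW^\top=R'W'^\top$, as in (8).

For both types in Lemma 10, the row space of $RW^\top$ is $\operatorname{col}W$, and $\operatorname{rank}R\ge\operatorname{rank}W$. Therefore $\operatorname{col}W=\operatorname{col}W'$.

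Apply Lemma 2 with $V$ spanning this space, $j=\rho$, and $c=4(q+\rho)\le4q+8$. Take $g_i$ to be the gradient in $V^\top\xi$ of $\ell_{s_i}(u,v)-\ell_{s_i}(u',v')$. It vanishes at the $i$th data point. Hence on each slice of a large set $I$,

$$1-\bar h'\equiv\kappa_i(1-\bar h)$$

for some constant $\kappa_i>0$. Since $W$ and $W'$ are nonzero, both $1-\bar h$ and $1-\bar h'$ have supremum one on the slice. So $\kappa_i=1$.

Lemma 8 now gives $\{u,v\}=\{u',v'\}$ on every slice of $I$. If $\theta$ is regular, its distinct slopes force the same matching on all slices. If $\theta$ is diagonal, both matchings hold on all slices. In either case, Assumption A gives $\theta'\in\{\theta,\theta^\dagger\}$, a contradiction. □

### 8.5 Proof of Theorem 4(b)

Existence follows from a standard likelihood argument [16]. Let $\mathcal N$ be a bounded open neighborhood of $\{\theta^*,\theta^{*\dagger}\}$, and write $\bar h^*=\bar h_{\theta^*}$. We first show that

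$$\Delta:=\inf_{\theta\notin\mathcal N}\mathbb E(\bar h_\theta-\bar h^*)^2>0.$$

Otherwise, there is a sequence outside $\mathcal N$ along which $\bar h_\theta\to\bar h^*$ almost surely. A bounded subsequence would contradict Lemma 8, because analytic functions that agree on a set of positive measure agree everywhere.

Passing to a subsequence and exchanging blocks if needed, assume that $\|\theta_1\|\to\infty$ and that the direction of $\theta_1$ converges. Since $\xi$ has a density, $h$ tends almost surely to $0$ or $1$. The limit must be $1$ because $\bar h^*>0$. Thus $\eta\to\bar h^*\in(0,1)$, and the same reasoning shows that $\theta_2$ stays bounded. Then $1/\bar h^*-1$ is a single exponential of an affine function. This is impossible, since $W^*\ne0$ gives at least two distinct slopes. Hence $\Delta>0$.

Now put

$$G_\theta(x,s)=\log\frac{P_\theta(s|x)+P_{\theta^*}(s|x)}{2P_{\theta^*}(s|x)}.$$

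Pinsker's inequality gives $\mathbb EG_\theta\le-\Delta/2$ outside $\mathcal N$. Concavity of the logarithm gives $\mathcal L(\theta)-\mathcal L(\theta^*)\le2\sum_iG_\theta(x_i,s_i)$.

A continuous function of finitely many Glivenko–Cantelli classes is Glivenko–Cantelli if it has an integrable envelope [17]. This applies to $\{G_\theta\}$, which is built from two bounded VC-subgraph classes of logistic functions and the fixed integrable functions $s$ and $-\log P_{\theta^*}(s|x)$. An integrable envelope is $\log2-\log P_{\theta^*}(s|x)$.

Therefore, almost surely for all large $n$, we have $\sup_{\theta\notin\mathcal N}\mathcal L(\theta)<\mathcal L(\theta^*)$. The maximum is attained, and all maximizers lie in $\mathcal N$. Shrinking $\mathcal N$ along a sequence proves convergence. Since $n-k\to\infty$ almost surely, Theorem 3 gives uniqueness up to exchange. □
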